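# The Exact Exponent in the Covering Numbers of Glivenko-Cantelli Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Haussler's covering bound, with its exact exponent, holds for the fat-shattering dimension. For $1\le p<\infty$ and $0<\theta<1$, the $L_p$ covering numbers at radius $\varepsilon$ of a class $F$ bounded by 1 are at most $(C_{p,\theta}/\varepsilon)^{p\,\mathrm{fat}_{\theta\varepsilon}(F)}$. The factor $p$ cannot be lowered, and no $\theta>1$ is possible. More generally, given bounds on the dimension at all scales, we determine the largest possible covering number up to a factor $C_{p,\theta}^d$, where $d$ is the dimension at scale $\theta\varepsilon$. It is the volume of an explicit subset of $\mathbb R^d$.

## 1 Introduction

A combinatorial dimension is useful largely because it controls covering numbers. For a class of VC dimension or pseudo-dimension $d$ this control is known precisely. Haussler [7] proved that the $L_1$ covering numbers are at most $(C/\varepsilon)^d$. The $L_p$ covering numbers are therefore at most $(C/\varepsilon)^{pd}$, and this exponent is attained.

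A Glivenko-Cantelli class may have infinite pseudo-dimension, so one has to use the fat-shattering dimension instead [2]. Following the $L_1$ estimates of [5, 6], Mendelson [12, Theorem 3] proved that the packing numbers of a class bounded by 1 satisfy
$$\log D(\varepsilon,F,L_p(\mu_n))\le c_p\,d\log^2(2d/\varepsilon),\qquad d=\mathrm{fat}_{\varepsilon/8}(F),\tag{1}$$
for every empirical measure $\mu_n$.

Mendelson and Vershynin [13] improved this to $N(\varepsilon,F,L_p(\mu))\le(2/\varepsilon)^{K_p\mathrm{fat}_{c_p\varepsilon}(F)}$, with a large constant $K_p$ and a small constant $c_p$. Rudelson and Vershynin [15] removed the remaining logarithm from the entropy under a regularity assumption on the dimension. Recently Alon, Hanneke, Moran and Waknine [4] reached the optimal radius, at the price of more logarithms. In our normalization, their bound is
$$\log N(\gamma+\varepsilon,F,L_2(\mu_n))\le C\,\mathrm{fat}_\gamma(F)\log^3(e/\varepsilon).$$
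The optimal relation between the dimension and the $L_p$ covering numbers is posed as a problem in [1].

None of these estimates recovers Haussler's exponent. Shao and Tao [16] obtain the exponent $pd$ when $d$ is the *sequential* fat-shattering dimension, but that parameter is infinite already for thresholds on the line. We prove that for $0<\theta<1$ and $0<\varepsilon\le1$,
$$N(\varepsilon,F,L_p(\mu))\le\Big(\frac{C_{p,\theta}}{\varepsilon}\Big)^{p\,\mathrm{fat}_{\theta\varepsilon}(F)}.\tag{2}$$
This is a special case of a volume bound that involves all scales (Theorem 2). Section 3 gives the matching lower bound. Section 4 derives an entropy integral with the exact leading constant, which also yields the Rudelson–Vershynin estimate.

We first fix notation and state the tools we use. $B(L_\infty(\Omega))$ is the set of measurable functions from $\Omega$ to $[-1,1]$, and $\|\cdot\|_p$ is the $L_p(\mu)$ norm. $N(\varepsilon,F,L_p(\mu))$ is the least number of open balls of radius $\varepsilon$, with arbitrary centers, that cover $F$. $D(\varepsilon,F,L_p(\mu))$ is the largest size of a subset with pairwise distances greater than $\varepsilon$, so $D(\varepsilon)\le N(\varepsilon/2)$. We write $y_1^*\ge y_2^*\ge\cdots$ for the decreasing rearrangement of a vector $y$. The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters.

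**Definition 1.** Points $\omega_1,\dots,\omega_n$ are *$s$-shattered* by $F$ if there is a witness $t\in\mathbb R^n$ such that for every $e\in\{-1,1\}^n$, some $f\in F$ satisfies $e_i(f(\omega_i)-t_i)\ge s$ for all $i$. The supremum of such $n$ is $\mathrm{fat}_s(F)$. Put
$$s_j(F)=\sup\{s>0:\mathrm{fat}_s(F)\ge j\},\qquad \sup\emptyset=0.$$

**Definition 2.** For $a_1\ge\dots\ge a_d>0$, let
$$V_p(a)=\mathrm{vol}\{y\in(0,\infty)^d:\ y_j^*\le a_j^p\text{ for all }j\},$$
with $V_p=1$ if $d=0$. Thus $\prod_j a_j^p\le V_p(a)\le a_1^{pd}$.

We need the one-inclusion theorem of Haussler, Littlestone and Warmuth [8]; see also [7].

**Theorem 1.** *Let $H\subset\{-1,1\}^n$ have VC dimension at most $d$, and join two elements of $H$ if they differ in exactly one coordinate. The edges can be oriented so that every out-degree is at most $d$.*

We also use Mecke's formula [10, Chapter 4]. If $\Pi$ is a Poisson process with finite non-atomic intensity $m$ and $\psi\ge0$ is measurable, then
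$$\mathbb E\sum_{q\in\Pi}\psi(q,\Pi\setminus\{q\})=\int\mathbb E\,\psi(q,\Pi)\,dm(q).\tag{3}$$
By iteration, the expected number of ordered $n$-tuples of distinct points of $\Pi$ that lie in a set $E$ is $m^n(E)$.

## 2 The Covering Theorem

Haussler's bound can be proved by predicting a function from a small sample and counting the possible labelings of that sample; see [7] and, in this form, Kupavskii and Zhivotovskiy [9]. Bartlett and Long [6] applied one-inclusion prediction to real-valued classes through threshold questions, which go unanswered when the function is close to the threshold. Recording which questions went unanswered is too expensive for (2).

We instead discard every run in which some question goes unanswered. Questions are asked in stages, and only far from the current approximation. As a result, each function survives with probability $e^{-O(d)}$, however small the scale is. The surviving runs are counted by shattered sets. A final local step brings the radius down to its optimal value.

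Until Theorem 2 we normalize the scale to 1 and assume the following. The set $\Omega$ is finite, $\mu$ is a probability measure on it, and $F\subset[-M,M]^\Omega$ is finite and nonempty, with $M\ge1$. For some $d\ge1$ and $a_1\ge\dots\ge a_d\ge1$,
$$\mathrm{fat}_1(F)\le d,\qquad s_j(F)\le a_j\quad(1\le j\le d).$$
Write $V=V_p(a)$. No bound below depends on $M$.

### 2.1 Counting Shattered Sets

A *query* is a triple $q=(\omega,t,k)$, where $\omega\in\Omega$, $|t|\le M$, and $k\ge0$ is an integer with $2^k\le M$. The *answer* of a number $b$ to $q$ is
$$b[q]=\begin{cases}+1& b\ge t+2^k,\\ -1& b\le t-2^k,\\ 0&\text{otherwise.}\end{cases}$$
The answer of a function is $f[q]=f(\omega)[q]$. On the set $Q$ of queries define the finite measure
$$\nu=\mu\otimes dt\otimes\sum_kw_k\delta_k,\qquad\text{where } w_0+\dots+w_k=2^{k(p-1)}.$$

A class $A\subset F$ *shatters* a set of queries if its members give every pattern of answers $\pm1$ on that set. Two queries at the same $\omega$ cannot receive both $(+1,-1)$ and $(-1,+1)$. Hence a shattered set involves distinct points and has at most $d$ elements. For finite $S\subset Q$, let $\mathrm{sh}(A,S)$ be the number of subsets of $S$ shattered by $A$. The empty set is counted if and only if $A\neq\emptyset$.

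The first lemma is Pajor's counting argument [14], in the tree form used in [13].

**Lemma 1.** *Suppose a deterministic procedure adaptively asks finitely many queries from a finite set $S$. It fails if it receives the answer 0, and otherwise produces an output determined by the answers. As the answering function ranges over $F$, there are at most $\mathrm{sh}(F,S)$ different outputs.*

*Proof.* We prove this for every $A\subset F$, by induction on the depth of the decision tree. Depth zero is clear. Let $q$ be the first query and put $A_\pm=\{f\in A:f[q]=\pm1\}$. A set shattered by $A_+$ or by $A_-$ omits $q$ and is shattered by $A$. If both shatter $\sigma$, then $A$ also shatters $\sigma\cup\{q\}$. Therefore $\mathrm{sh}(A_+,S)+\mathrm{sh}(A_-,S)\le\mathrm{sh}(A,S)$. Now apply the induction hypothesis to the two subtrees. ∎

In [13, 15] shattered sets are counted together with their integer witnesses. We measure the volume of the set of witnesses instead. This allows us to pass from one scale to the next without losing a constant.

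**Lemma 2.** *If $\Pi$ is a Poisson process with intensity $\Lambda\nu$ and $\Lambda\ge d$, then $\mathbb E\,\mathrm{sh}(F,\Pi)\le(4e\Lambda/d)^dV$.*

*Proof.* Fix $n\le d$ and points $\omega_1,\dots,\omega_n$. For $\sigma\subset\{1,\dots,n\}$ and positive margins $u=(u_i)_{i\in\sigma}$, call $t\in\mathbb R^\sigma$ a witness if for every $e\in\{-1,1\}^\sigma$, some $f\in F$ satisfies $e_i(f(\omega_i)-t_i)\ge u_i$ on $\sigma$. Let $v(\sigma,u)$ be the volume of the set of witnesses, with $v(\emptyset,u)=1$. We claim that if $u'$ is obtained from $u$ by doubling $u_i$, then
$$v(\sigma,u)\le v(\sigma,u')+2u_i\,v(\sigma\setminus\{i\},u).\tag{4}$$

To see this, fix all coordinates of $t$ except $t_i$. If they do not form a witness for $\sigma\setminus\{i\}$, no $t_i$ completes them. Otherwise, each sign pattern $e$ on $\sigma\setminus\{i\}$ is realized by a nonempty class $F_e$. Put
$$b_-=\max_e\min_{f\in F_e}f(\omega_i),\qquad b_+=\min_e\max_{f\in F_e}f(\omega_i).$$
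The valid $t_i$ form the interval $[b_-+u_i,\,b_+-u_i]$, which may be empty. Doubling $u_i$ shortens it by at most $2u_i$. Fubini's theorem gives (4).

Start with $\sigma=\{1,\dots,n\}$ and $u_i=2^{k_i}$. Apply (4) repeatedly, always to the first coordinate having the smallest margin, and drop the terms that vanish. The expansion is finite, since a term vanishes once a margin exceeds $M$.

Each surviving branch deletes all the coordinates. It is determined by the vector $l\ge k$ for which coordinate $i$ is deleted at margin $2^{l_i}$, and it contributes $2^n\prod_i2^{l_i}$. Deletions occur in nondecreasing order of $l_i$. Thus, at the deletion made when $j$ coordinates remain, all $j$ margins are at least $2^{l_j^*}$. The corresponding term is nonzero, so $j$ points are $2^{l_j^*}$-shattered. Hence $l$ belongs to
$$\mathcal L_n=\{l\in\{0,1,2,\dots\}^n:\ 2^{l_j^*}\le a_j\text{ for }j\le n\}.$$
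Summing over $k$ with weights $\prod_iw_{k_i}$ and averaging over the points, we get
$$\nu^n\{\text{shattered $n$-tuples}\}\le2^n\sum_{l\in\mathcal L_n}\prod_i\Big(2^{l_i}\sum_{k_i\le l_i}w_{k_i}\Big)=2^n\sum_{l\in\mathcal L_n}\prod_i2^{pl_i}.$$

Since $a_d\ge1$, appending zeros embeds $\mathcal L_n$ in $\mathcal L_d$. The boxes $\prod_i(2^{pl_i-1},2^{pl_i}]$, $l\in\mathcal L_d$, are disjoint and lie in the set defining $V$. So the last sum is at most $2^dV$, and
$$\mathbb E\,\mathrm{sh}(F,\Pi)\le2^dV\sum_{n=0}^d\frac{(2\Lambda)^n}{n!}\le2^dV\Big(\frac{2\Lambda}{d}\Big)^de^d.\qquad∎$$

### 2.2 Selective Sampling

For finite $T\subset Q$, let $H_T\subset\{-1,1\}^T$ consist of the answer vectors of those $f\in F$ that give no zero answer on $T$. Its VC dimension is at most $d$. Orient its graph by Theorem 1. To ensure measurability, list $T$ in lexicographic order and let the orientation depend only on the resulting subset of $\{-1,1\}^{|T|}$.

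Given a finite set $S$ and $y\in\{-1,1\}^S$, define $h_{S,y}:Q\to\{-1,1\}$ by the one-inclusion rule. For $q\notin S$, consider the extensions of $y$ that belong to $H_{S\cup\{q\}}$. If there is exactly one, predict its value at $q$. If there are two, predict the value at $q$ of the head of the edge joining them. In all other cases predict $+1$.

Suppose $f\in F$ gives no zero answer on $T$, and write $f[T]$ for its answer vector. Each $q\in T$ whose answer is wrongly predicted from the answers on $T\setminus\{q\}$ gives a different edge leaving $f[T]$. So there are at most $d$ such $q$. By (3), if $f$ gives no zero answer on a measurable set $B\subset Q$ and $S$ is a Poisson process with intensity $\lambda\nu|_B$, then
$$\mathbb E\,\nu\{q\in B:\ h_{S,f[S]}(q)\ne f[q]\}\le d/\lambda.\tag{5}$$

A *stage* with parameters $K\ge2$ and $\lambda>0$ takes a function $g$ on $\Omega$ and does the following.

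1. Draw a Poisson process $\Pi$ with intensity $\lambda\nu$, and ask the queries of $\Pi$ that lie in
$$U=\{(\omega,t,k)\in Q:\ |t-g(\omega)|\ge K2^k\}.$$
Fail if any answer is 0.
2. Let $h$ be the one-inclusion predictor built from these queries and their answers.
3. Let $E_\omega(b)$ be the measure, under $dt\otimes\sum_k w_k\delta_k$, of the queries $q\in U$ at $\omega$ with $b[q]=-h(q)$. Output the function $g'$ whose value at $\omega$ is the smallest minimizer of $E_\omega$ over $\{f(\omega):f\in F\}$.

**Lemma 3.** *Suppose the answers are given by $f\in F$. The probability that the stage does not fail is $e^{-\kappa}$, where*
$$\kappa\le2^{p+1}\lambda K^{-p}\|f-g\|_p^p.\tag{6}$$
*Conditionally on not failing,*
$$\mathbb E\int_{\{|f-g'|\ge8K\}}|f-g'|^p\,d\mu\le4(16K)^{p-1}\frac d\lambda.\tag{7}$$

*Proof.* Let $U_0=\{q\in U:f[q]=0\}$, so that $\kappa=\lambda\nu(U_0)$. Fix $\omega$ and put $\Delta=|f(\omega)-g(\omega)|$. If $(\omega,t,k)\in U_0$, then $|t-f(\omega)|<2^k$ and $K2^k<\Delta+2^k$. Hence $2^k\le2\Delta/K$. The measure of these queries at $\omega$ is at most
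$$\sum_{k:\,2^k\le2\Delta/K}2^{k+1}w_k\le2(2\Delta/K)^p.$$
Integrating over $\omega$ gives (6).

Conditionally on not failing, the queries asked form a Poisson process with intensity $\lambda\nu|_{U\setminus U_0}$. By (5),
$$\mathbb E\int E_\omega(f(\omega))\,d\mu(\omega)\le d/\lambda.\tag{8}$$

Now fix $\omega$ with $\Delta'=|f(\omega)-g'(\omega)|\ge8K$. Let $m\ge0$ be the largest integer with $2^m\le\Delta'/(8K)$. Consider the thresholds $t$ between $f(\omega)$ and $g'(\omega)$ whose distance from each of $f(\omega)$, $g'(\omega)$ and $g(\omega)$ is at least $\Delta'/8$. They form a set of length at least $\Delta'/2$.

For each such $t$ and each $k\le m$, the query $(\omega,t,k)$ lies in $U$. Moreover, $f(\omega)$ and $g'(\omega)$ give opposite nonzero answers to it, so one of them contradicts $h$. By the choice of $g'$,
$$\frac{\Delta'}2\Big(\frac{\Delta'}{16K}\Big)^{p-1}\le\frac{\Delta'}{2}\,2^{m(p-1)}\le E_\omega(f(\omega))+E_\omega(g'(\omega))\le2E_\omega(f(\omega)).$$
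Together with (8), this proves (7). ∎

The accuracy in (7) does not depend on $g$. The role of each stage is to make failure less likely in the next one.

**Lemma 4.** *Let $0<\delta\le1$ and $R=16(2^{10}64^p/\delta)^p$. There is $P\subset F$ with $|P|\le(CR^p)^dV$ such that every $f\in F$ has some $f_0\in P$ with*
$$\big\|(|f-f_0|-R)_+\big\|_p\le2\delta.$$

*Proof.* Put $L=64^p$ and
$$K_0=\frac R{16}=\Big(\frac{2^{10}L}\delta\Big)^p,\quad\lambda_0=d\Big(\frac{K_0}{64L}\Big)^p,\qquad K_j=2^jL,\quad\lambda_j=\frac d{K_j}\quad(j\ge1).$$
Choose $J\ge1$ with $K_J\ge M$, and set $g_{J+1}=0$. For $j=J,J-1,\dots,0$, run a stage with parameters $K_j,\lambda_j$ on the input $g_{j+1}$, and call its output $g_j$. The stages use independent Poisson processes. Their union $\Pi$ has intensity $\Lambda\nu$, where $d\le\Lambda\le2\lambda_0\le dR^p$.

Fix $f\in F$. Let $e^{-\kappa_j(g)}$ be the probability that stage $j$ does not fail on input $g$. Let $P_j(g,\cdot)$ be the distribution of its output, conditioned on not failing. Write $\mathbb P_f$ and $\mathbb E_f$ for probability and expectation under the finite Markov chain that starts at $g_{J+1}=0$ and has transitions $P_J,\dots,P_0$.

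In the actual procedure, the probability of completing all stages with outputs $g_J,\dots,g_0$ is $\prod_je^{-\kappa_j(g_{j+1})}P_j(g_{j+1},g_j)$. So for every set $G$ of functions,
$$\Pr\{\text{no failure and }g_0\in G\}=\mathbb E_f\big[e^{-\kappa}\,\mathbf 1_G(g_0)\big],\qquad\kappa=\sum_{j=0}^J\kappa_j(g_{j+1}).\tag{9}$$

By (7), for $1\le j\le J$,
$$\mathbb E_f\|f-g_j\|_p^p\le(8K_j)^p+4(16K_j)^{p-1}K_j\le(16K_j)^p.$$
The resulting bound also holds for $j=J+1$, by the choice of $J$. Now (6) gives
$$\mathbb E_f\,\kappa_j(g_{j+1})\le2^{p+1}\frac d{K_j}\,32^p=2^{1-j}d\quad(j\ge1),\qquad \mathbb E_f\,\kappa_0(g_1)\le2^{p+1}d\,\frac{(32L)^p}{(64L)^p}=2d.$$
Hence $\mathbb E_f\kappa\le4d$. Applying (7) to the last stage,
$$\mathbb E_f\big\|(|f-g_0|-R/2)_+\big\|_p^p\le\frac{4\cdot16^{p-1}(64L)^p}{K_0}=\frac{\delta^p}4.$$

Call $g$ *good for $f$* if $\|(|f-g|-R/2)_+\|_p\le\delta$. By Markov's inequality, with $\mathbb P_f$-probability at least $1/2$, the function $g_0$ is good for $f$ and $\kappa\le16d$. By (9), the actual procedure outputs a function that is good for $f$ with probability at least $e^{-16d}/2$.

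Let $P\subset F$ be maximal subject to $\|(|f-f'|-R)_+\|_p>2\delta$ for distinct $f,f'\in P$. Maximality gives the required approximation. By the triangle inequality, no function is good for two members of $P$.

Once the Poisson processes are fixed, the whole procedure is deterministic and asks only queries from $\Pi$. By Lemma 1, at most $\mathrm{sh}(F,\Pi)$ members of $P$ receive a good output. Taking expectations and using Lemma 2,
$$\tfrac12e^{-16d}|P|\le\mathbb E\,\mathrm{sh}(F,\Pi)\le(4eR^p)^dV.\qquad∎$$

### 2.3 The Optimal Radius

Lemma 4 reduces the problem to classes bounded by $R$, which depends only on $p$ and $\delta$. For these we use the following result of Alon, Hanneke, Moran and Waknine [4, Theorem 2.4]. We include a proof for completeness. It follows their plan of rounding a fractional cover, and builds that cover by the halving idea of [3].

**Lemma 5.** *Let $\mathcal H$ be a finite class of measurable $\{-1,0,1\}$-valued functions on a probability space $(X,\rho)$, and let $d\ge1$. Suppose that $\mathcal H$ does not realize all $\pm1$ patterns on any $d+1$ points. For $0<\alpha\le1/2$ there are at most $\exp(Cd\log^2(1/\alpha))$ functions $h:X\to\{-1,1\}$ such that every $f\in\mathcal H$ satisfies $e_f(h):=\rho\{fh=-1\}\le3\alpha$ for one of them.*

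*Proof.* Let $\beta=2/\alpha$. For $A\subset\mathcal H$ put
$$Z(A)=\sum_{n=0}^d\beta^n\rho^n\{n\text{-tuples shattered by }A\}.$$
Then $1\le Z(A)\le2\beta^d$ if $A\ne\emptyset$. Let $A_x^\pm=\{f\in A:f(x)=\pm1\}$. As in Lemma 1,
$$Z(A_x^+)+Z(A_x^-)\le Z(A)+Y(x),\qquad Y(x)=\sum_n\beta^n\rho^n\{\sigma:A\text{ shatters }(x,\sigma)\}.$$
Since $\int Y\,d\rho\le Z(A)/\beta$, we have $Y\le Z(A)/2$ outside a set of measure at most $\alpha$. Let $h_A(x)$ be the sign for which $Z(A_x^\pm)$ is larger, with $+1$ at ties. Outside the exceptional set, $Z(A_x^{-h_A(x)})\le\frac34Z(A)$.

Start from $A_0=\mathcal H$. Obtain $A_{i+1}$ from $A=A_i$ by drawing $x\sim\rho$ and passing to $A_x^{-h_A(x)}$. If $f\in A_i$ and $e_f(h_{A_i})>2\alpha$, then with probability at least $\alpha$ this step retains $f$ and multiplies $Z$ by at most $3/4$. This cannot happen $T$ times in a row, where $T\le Cd\log(1/\alpha)$ is the least integer with $(3/4)^T2\beta^d<1$. So with probability at least $\alpha^T$, some $i<T$ has $e_f(h_{A_i})\le2\alpha$. Choosing $i<T$ uniformly gives a random function $h$ such that
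$$\Pr\{e_f(h)\le2\alpha\}\ge\zeta:=\alpha^T/T\qquad\text{for every }f\in\mathcal H.$$

Take independent copies $h_1,\dots,h_m$ of $h$. Let $\phi$ equal 1 on $(-\infty,2\alpha]$, vanish on $[3\alpha,\infty)$, and be linear in between. Note that $e_f(h)=\frac12\int(|f|-fh)\,d\rho$. With independent random signs $\epsilon_i$, symmetrization and the contraction principle [11] give
$$\mathbb E\sup_f\Big(\mathbb E\phi(e_f(h))-\frac1m\sum_i\phi(e_f(h_i))\Big)\le\frac2{\alpha m}\,\mathbb E\sup_f\sum_i\epsilon_ie_f(h_i).$$
The right-hand side is at most
$$\frac1{\alpha m}\,\mathbb E\Big(\Big|\sum_i\epsilon_i\Big|+\Big\|\sum_i\epsilon_ih_i\Big\|_{L_2(\rho)}\Big)\le\frac2{\alpha\sqrt m}.$$
If $m>4/(\alpha\zeta)^2$, some realization makes the supremum on the left smaller than $\zeta$. For that realization, each $f$ has an $i$ with $\phi(e_f(h_i))>0$. ∎

We now drop the finiteness assumptions and state the main result.

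**Theorem 2.** *Let $F\subset B(L_\infty(\Omega))$, $1\le p<\infty$ and $\gamma>0$. Suppose that $\mathrm{fat}_\gamma(F)\le d<\infty$ and $s_j(F)\le\gamma a_j$ for $j\le d$, where $a_1\ge\dots\ge a_d\ge1$. Then for every probability measure $\mu$ and every $0<\eta\le1$,*
$$N\big((1+\eta)\gamma,F,L_p(\mu)\big)\le\exp\Big(Cp^6d\log^2\frac2\eta\Big)\,V_p(a),$$
*where $C$ is an absolute constant.*

*Proof.* Divide the functions by $\gamma$. Put $M=\max(1,1/\gamma)$ and $\delta=\eta/5$.

Assume first that $\Omega$ and $F$ are finite. If $d=0$, the values of $F$ at each point span an interval of length less than 2, so one ball of radius 1 suffices. Otherwise take $P$ and $R$ from Lemma 4, and let $\tau$ be truncation to $[-R,R]$.

Fix $f_0\in P$. Let $X=\Omega\times[-R,R]$, and let $\rho$ be the product of $\mu$ and the uniform distribution. To each $f\in F$ attach the function on $X$ that equals $+1$ if $\tau(f-f_0)(\omega)\ge t+1$, equals $-1$ if $\tau(f-f_0)(\omega)\le t-1$, and vanishes otherwise. Since $|t|\le R$, each of these inequalities implies the same inequality without $\tau$. Hence this class shatters at most $d$ points.

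Apply Lemma 5 with $3\alpha=(\delta/2R)^p$. For each resulting $h$ put
$$g_h(\omega)=-R+\mathrm{Leb}\{t:h(\omega,t)=1\}.$$
Let $z(\omega)\le2R$ be the length of the set of $t$ at which $h(\omega,t)$ is opposite to the function attached to $f$. Outside this set, $h=1$ for $t\le\tau(f-f_0)(\omega)-1$ and $h=-1$ for $t\ge\tau(f-f_0)(\omega)+1$. Thus
$$|\tau(f-f_0)-g_h|\le1+z.$$
For a suitable $h$ we have $\int z\,d\mu\le2R\cdot3\alpha$, and so $\|z\|_p^p\le(2R)^p\cdot3\alpha=\delta^p$.

By Lemma 4, the functions $f_0+g_h$ approximate every member of $F$ within $1+3\delta$. Their number is at most
$$(CR^p)^d\,V_p(a)\,\exp\big(Cd\log^2(1/\alpha)\big).$$
Since $\log R\le Cp^2\log(2/\eta)$ and $\log(1/\alpha)\le Cp^3\log(2/\eta)$, this is at most the bound in the theorem. Let $N_0$ be the integer part of that bound.

Next let $\Omega$ be arbitrary and $F$ finite. Partition $\Omega$ into finitely many measurable cells on which each $f\in F$ oscillates by at most $\delta$, and move the mass of each cell to one of its points. The finite case gives $N_0$ centers that approximate $F$ within $1+4\delta$. We may truncate them to $[-M,M]$.

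Finally let $F$ be arbitrary. The set $\mathcal B=\{g\in L_2(\mu):|g|\le M\}$ is weakly compact. Each set $\{g\in\mathcal B:\|f-g\|_p\le1+4\delta\}$ is convex and norm closed, hence weakly closed. So for each $f$, the tuples in $\mathcal B^{N_0}$ with some entry within $1+4\delta$ of $f$ form a weakly closed set. These sets have the finite intersection property, and therefore have a common point. Since $4\delta<\eta$, the theorem follows. ∎

**Corollary 1.** *Let $F\subset B(L_\infty(\Omega))$, $1\le p<\infty$, $0<\theta<1$ and $0<\varepsilon\le1$. For every probability measure $\mu$,*
$$N(\varepsilon,F,L_p(\mu))\le\Big(\frac{C_{p,\theta}}\varepsilon\Big)^{p\,\mathrm{fat}_{\theta\varepsilon}(F)},\qquad D(\varepsilon,F,L_p(\mu))\le\Big(\frac{C_{p,\theta}}\varepsilon\Big)^{p\,\mathrm{fat}_{\theta\varepsilon/2}(F)}.$$

*Proof.* In Theorem 2 take $\gamma=\theta\varepsilon$, $\eta=\min(1,\theta^{-1}-1)$ and $a_j=1/\gamma$. Then $V_p(a)=\gamma^{-pd}$. For the packing numbers use $D(\varepsilon)\le N(\varepsilon/2)$. ∎

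In particular, the right-hand side of (1) may be replaced by $pd\log(1/\varepsilon)+C_pd$. For comparison with [4], if $0<\varepsilon\le\gamma\le1$ and $d=\mathrm{fat}_\gamma(F)$, then Theorem 2 gives
$$\log N(\gamma+\varepsilon,F,L_2(\mu))\le2d\log(1/\gamma)+Cd\log^2(2\gamma/\varepsilon).$$
We do not claim that the factor $p^6\log^2(2/\eta)$ in Theorem 2 is optimal.

## 3 Lower Bounds

The volume in Theorem 2 is needed for every choice of the bounds on $s_j(F)$.

**Theorem 3.** *Let $1\le p<\infty$ and $1\ge b_1\ge\dots\ge b_d>0$. There is a class $F\subset B(L_\infty(\Omega))$ with $\mathrm{fat}_s(F)\le d$ for all $s>0$ and $s_j(F)\le b_j$ for $j\le d$, such that for every $r>0$,*
$$\sup_{\mu_n}N(r,F,L_p(\mu_n))\ge(2e4^p)^{-d}\,V_p(b/r).$$
*The supremum is over all empirical measures.*

*Proof.* Write each $y>0$ as $y=\xi2^{pl}+(1-\xi)2^{p(l-1)}$, with $l\in\mathbb Z$ and $0\le\xi<1$. Let $\varphi_y$ equal $2^l$ on $[0,\xi)$ and $2^{l-1}$ on $[\xi,1)$. Then $\varphi_y$ is pointwise nondecreasing in $y$, and
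$$\int_0^1\varphi_y^p=y,\qquad0<\varphi_y\le2y^{1/p}.$$
Two distinct powers of 2 differ by at least half of the larger one. Therefore
$$\int_0^1|\varphi_y-\varphi_{y'}|^p\ge2^{-p}\int_0^1|\varphi_y^p-\varphi_{y'}^p|=2^{-p}|y-y'|.\tag{10}$$

Let $\Omega=\{1,\dots,d\}\times[0,1)$, with the uniform measure $\mu$. Let $W$ be the set whose volume is $V_p(b)$. Take $F=\{f_y:y\in W\}$, where $f_y(i,x)=\varphi_{y_i}(x)-1$.

By monotonicity, a shattered set has at most one point in each block $\{i\}\times[0,1)$. Suppose $j$ points are $s$-shattered and $f_y$ realizes the all-plus pattern. Comparison with the all-minus pattern gives $2s\le2y_i^{1/p}$ for $j$ indices $i$. Hence $s\le b_j$.

Let $P$ be a maximal $2r$-separated subset of $F$ in $L_p(\mu)$. It is finite by Corollary 1. By (10), $W$ is covered by $|P|$ closed $\ell_1^d$ balls of radius $d(4r)^p$. Each has volume
$$\frac{(2d(4r)^p)^d}{d!}\le(2e4^p)^dr^{pd}.$$
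Since $V_p(b/r)=r^{-pd}V_p(b)$, the size of $P$ is at least the stated bound. By the law of large numbers, $P$ remains $2r$-separated for some empirical measure. ∎

**Corollary 2.** *Let $0<\eta\le1$ and $1\ge b_1\ge\dots\ge b_d\ge\gamma>0$. Then*
$$c_p^d\,V_p(b/\gamma)\le\sup_{F,\,\mu_n}N\big((1+\eta)\gamma,F,L_p(\mu_n)\big)\le C_{p,\eta}^d\,V_p(b/\gamma),$$
*where $c_p=(2e8^p)^{-1}$ and $F$ ranges over the classes bounded by 1 with $\mathrm{fat}_\gamma(F)\le d$ and $s_j(F)\le b_j$ for $j\le d$.*

Taking $b_1=\dots=b_d=1$ shows that the exponent in (2) is exact for every $p$ and $d$.

*Remark 1.* A standard example (see [4]) excludes $\theta>1$ in (2). Let $r<b<\min(\gamma,1)$ and $F=\{-b,b\}^n$, so that $\mathrm{fat}_\gamma(F)=0$. The normalized $L_1$ distance from a random member of $F$ to a fixed $g\in[-b,b]^n$ has mean $b$. By Hoeffding's inequality, covering $F$ at radius $r$ requires at least $\exp(n(b-r)^2/2b^2)$ balls.

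## 4 Entropy Estimates

For applications it is convenient to replace the volume by an integral of the dimension.

**Theorem 4.** *Let $F\subset B(L_\infty(\Omega))$ and $1\le d=\mathrm{fat}_\gamma(F)<\infty$. Put*
$$I=p\int_\gamma^1\mathrm{fat}_s(F)\,\frac{ds}s.$$
*For every probability measure $\mu$ and every $0<\eta\le1$,*
$$\log N\big((1+\eta)\gamma,F,L_p(\mu)\big)\le I+d\log\Big(1+\frac Id\Big)+C_{p,\eta}\,d.$$

*Proof.* Apply Theorem 2 with $a_j=s_j(F)/\gamma$, and note that $I=p\sum_j\log a_j$. If $I=0$, then $V_p(a)=1$. Otherwise, every $y$ in the set defining $V_p(a)$ satisfies $\prod_i\max(1,y_i)\le e^I$. Hence for $u>0$,
$$V_p(a)\le e^{(1+u)I}\Big(\int_0^\infty\max(1,y)^{-1-u}\,dy\Big)^d=e^{(1+u)I}\Big(1+\frac1u\Big)^d.$$
Take $u=d/I$. ∎

The coefficient 1 of $I$ is optimal, by Theorem 3. The middle term cannot be omitted either. Take $\gamma=2^{-d}$ and $a_j=2^{d-j}$. The $d!$ boxes $\prod_i(a_{\pi(i)}^p/2,\,a_{\pi(i)}^p]$, indexed by the permutations $\pi$, are disjoint. Hence $V_p(a)\ge d!\,2^{-d}\prod_ja_j^p$, and Theorem 3 gives a class whose entropy exceeds $I$ by at least $d\log d-C_pd$.

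### 4.1 Application: Classes with Regular Fat-Shattering Dimension

Suppose $\mathrm{fat}_s(F)\le v(s)$, where $v$ is nonincreasing and $v(As)\le v(s)/2$ for some $A>1$ and all $s>0$. Splitting the integral at the points $A^i\gamma$ gives $I\le2p\,v(\gamma)\log A$. Since $d\log(1+I/d)\le I$, for every $0<\theta<1$ we obtain
$$\log N(\varepsilon,F,L_p(\mu))\le C_{p,\theta,A}\,v(\theta\varepsilon).$$
This recovers the estimate of Rudelson and Vershynin [15] for bounded classes, with $\theta$ arbitrarily close to 1.

### 4.2 Application: Classes with Logarithmic Fat-Shattering Dimension

Suppose $\mathrm{fat}_s(F)\le A\log^b(e/s)$ for $0<s\le1$, where $A,b>0$. Theorem 4 with $\gamma=\varepsilon/2$ and $\eta=1$ gives, as $\varepsilon\to0$,
$$\log N(\varepsilon,F,L_p(\mu))\le\Big(\frac{pA}{b+1}+o(1)\Big)\log^{b+1}\frac1\varepsilon,$$
uniformly in $F$ and $\mu$.

For the supremum over $F$ and $\mu$ this is an asymptotic equality. To see this, apply Theorem 3 with $r=\varepsilon$, $d=\lfloor A\log^b(e/\varepsilon)\rfloor$ and $b_j=\sup\{s\le1:A\log^b(e/s)\ge j\}$, and use
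$$\log V_p\big((b_j/\varepsilon)_{j\le d}\big)\ge p\sum_{j=1}^d\log\frac{b_j}\varepsilon=p\int_\varepsilon^1\big\lfloor A\log^b(e/s)\big\rfloor\,\frac{ds}s.$$
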